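\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Jol}{J^{\mathrm{ol}}}

\begin{document}
\title{Worst-case Guarantees for Open Loop Scheduling of a Partially Observed Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor takes noisy partial measurements of a linear time-varying source and may send at most $K$ messages over a perfect channel to a remote estimator. At each time the noises range freely over compact, convex, symmetric sets. The cost is the worst-case maximum estimation error, in any norm, over a finite horizon. Open loop scheduling is known to be optimal for a perfectly observed source with scaled orthogonal dynamics and Euclidean noise bounds and cost. We determine its largest loss in the general model up to a logarithmic factor. Let $d$ be the largest dimension of the set of states consistent with the sensor's measurements, so that $d$ is at most the state dimension. The supremum of the ratio between the optimal open loop cost and the globally optimal cost is exactly $K+1$ when $K\le d$. When $K>d$, it lies between $d+1$ and $O((d+1)\log(d+2))$, however large the budget and the horizon are. We also give a geometric condition for open loop scheduling to be exactly optimal. Within this model it covers all perfectly observed sources and all scalar sources.
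\end{abstract}

\section{Introduction}

A battery-powered sensor can usually measure far more often than it can transmit. It may transmit on a timetable fixed in advance, or it may let the data decide. A timetable is simpler to implement, since the receiver knows when to listen and the channel can be reserved. A data-dependent rule can save its messages for the moments when they are needed, and its silence is itself informative. The designer would like to know how much accuracy the timetable gives up.

For stochastic sources with suitable symmetry, data-dependent threshold rules are optimal \cite{lipsa,nayyar}. Gagrani, Ouyang, Rasouli and Nayyar \cite{gagrani} found a different answer for the worst-case maximum error. They proved that an open loop schedule and a linear predictor are jointly optimal. In their model the sensor sees the state exactly, the system matrix is a multiple of an orthogonal matrix, and the noise bounds and the error are Euclidean. Their proof reduces the estimator's uncertainty to a single radius, which relies on these assumptions.

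Related comparisons have been made in other settings. Antunes and Hespanha \cite{antunes} showed, under mild assumptions, that event-triggered control cannot improve both the $\ell_2$ gain and the transmission rate of optimal periodic control. Baranowski \cite{baranowski} bounded the number of fixed output samples needed for minimax reconstruction of the state at a single time. For linear problems on convex symmetric sets, choosing measurements adaptively reduces the worst-case error by at most a factor of two; see \cite{tww,knu}. That result concerns choices based on data already received. It does not cover a sensor that inspects the data before deciding whether to send them.

In this paper we allow arbitrary time-varying linear dynamics, noisy partial measurements, compact convex symmetric noise sets at each time, and any error norm. Let $G(d,K)$ be the largest factor by which the best open loop strategy can be worse than the best strategy, when the budget is $K$ and the sensor's own uncertainty about the state has dimension at most $d$. Our main result, Theorem~\ref{thm:main}, gives
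\[
\min\{d,K\}+1\le G(d,K)\le
\min\Big\{K+1,\ c\,(d+1)\ln\big(2+\min\{d,\ln K\}\big)\Big\}
\]
with an absolute constant $c$. Thus the conclusion of \cite{gagrani} can fail under partial observation, but the loss is at most nearly linear in $d$, uniformly in the budget and the horizon. No stability or observability assumption is needed. The bounds coincide for $K\le d$; whether the logarithm is needed for $K>d$ is left open. Theorem~\ref{thm:exact} gives conditions under which there is no loss, and contains the main theorem of \cite{gagrani}.

The proof of the dimension bound rests on two $L_1$ estimates for causal orthonormal systems with finite-dimensional memory. They are similar in spirit to the comparison of peak and RMS gains of time-invariant systems by Boyd and Doyle \cite{boyd}. We prove them with known tools: Carlson's inequality \cite{carlson}, log-determinant potentials as in least squares theory \cite{laiwei}, and the concavity arguments on dyadic trees and random dyadic grids of harmonic analysis \cite{tv,ntv}.

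\emph{Organization}: Section~\ref{sec:model} sets up the model and Section~\ref{sec:ol} describes open loop strategies. Section~\ref{sec:main} compares them with globally optimal strategies, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\emph{Notation}: We write $Z_{1:t}=(Z_1,\dots,Z_t)$, which is empty for $t=0$, and $x_+=\max\{x,0\}$. As in \cite{gagrani}, the conditional range $[[X|z]]$ is the set of values of $X$ compatible with $Z=z$. Sums of sets are Minkowski sums, and symmetry is about the origin. We fix a norm $\|\cdot\|$ on $\mathbb R^n$ and put $\rad B=\min_y\sup_{x\in B}\|x-y\|$. For symmetric $B$ this equals $\sup_{x\in B}\|x\|$.

\section{Problem Formulation}\label{sec:model}

For $t\in\mathcal T=\{1,\dots,T\}$, the state $X_t\in\mathbb R^n$ and the measurement $Z_t$ satisfy
\begin{equation}\label{eq:model}
X_t=A_tX_{t-1}+W_t,\qquad Z_t=C_tX_t+V_t,\qquad X_0=0 .
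\end{equation}
The matrices are known, and $W_1$ serves as the uncertain initial state. The noise sequence $\nu=(W_t,V_t)_{t\in\mathcal T}$ can be any element of
\[
\mathcal N=\prod_{t\in\mathcal T}(\mathcal W_t\times\mathcal V_t),
\]
where $\mathcal W_t,\mathcal V_t$ are nonempty compact convex symmetric sets, possibly with empty interior. We regard $X_t(\nu)$ and $Z_t(\nu)$ as linear functions on $\spn\mathcal N$.

The sensor chooses $U_t=f_t(Z_{1:t})\in\{0,1\}$. The estimator receives $Y_t=Z_{1:t}$ if $U_t=1$ and a blank symbol otherwise. It outputs $\hat X_t=g_t(Y_{1:t})$. The cost of $\mathbf f=(f_t)$ and $\mathbf g=(g_t)$ is
\[
J(\mathbf f,\mathbf g)=\sup_{\nu\in\mathcal N}\max_{t\in\mathcal T}\|X_t-\hat X_t\| .
\]

\begin{problem}\label{prob:main}
Given an integer $K\ge1$, minimize $J(\mathbf f,\mathbf g)$ subject to $\sum_tU_t\le K$ for every $\nu\in\mathcal N$.
\end{problem}

Let $J^*$ be the infimum in Problem~\ref{prob:main}. Let $\Jol$ be the infimum over open loop strategies, for which each $f_t$ is constant.

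\begin{remark}
Any message the sensor could form is a function of $Z_{1:t}$. Our lower bounds on $J^*$ therefore hold for every message format. The predictor \eqref{eq:pred} below needs only one vector in $\mathbb R^n$ per transmission.
\end{remark}

\section{An Open Loop Problem}\label{sec:ol}

For $0\le s\le t\le T$ define
\[
P_{s,t}=[[X_t\,|\,Z_{1:s}=0]],\qquad P_t=P_{t,t},\qquad
r(s,t)=\rad P_{s,t},\qquad R(s,t)=\sup_{z_{1:s}}\rad\,[[X_t\,|\,z_{1:s}]] ,
\]
where the supremum is over feasible measurements. The sets $P_{s,t}$ are convex and symmetric, and they shrink as $s$ grows. They obey the usual set-membership recursion: $P_0=\{0\}$ and
\begin{equation}\label{eq:rec}
P_{s,t}=A_tP_{s,t-1}+\mathcal W_t\quad(s<t),\qquad
P_t=\{x\in P_{t-1,t}:C_tx\in\mathcal V_t\}.
\end{equation}
If $\nu,\nu'\in\mathcal N$ give the same measurements up to time $t$, then $(\nu-\nu')/2\in\mathcal N$ gives zero measurements. This standard observation \cite{tww} shows that
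\begin{equation}\label{eq:diff}
x,x'\in[[X_t\,|\,z_{1:t}]]\quad\Longrightarrow\quad x-x'\in2P_t .
\end{equation}

\begin{definition}
The \emph{hidden dimension} of the source is $\max_t\dim\spn P_t$.
\end{definition}

By \eqref{eq:diff}, this is the largest dimension of a conditional range $[[X_t|z_{1:t}]]$. It is at most $n$, and it is zero under perfect observation.

A \emph{schedule} is a set $S\subseteq\mathcal T$ with $|S|\le K$. Let $s(t)$ be the largest element of $S\cup\{0\}$ not exceeding $t$.

\begin{problem}\label{prob:det}
Find a schedule that attains $\rho:=\min_S\max_{t\in\mathcal T}r(s(t),t)$.
\end{problem}

Given a schedule $S$ and vectors $\tilde X_t$ computed from $Z_{1:t}$, the associated \emph{predictor} is
\begin{equation}\label{eq:pred}
\hat X_0=0,\qquad
\hat X_t=\begin{cases}\tilde X_t&\text{if }t\in S,\\ A_t\hat X_{t-1}&\text{if }t\notin S.\end{cases}
\end{equation}

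\begin{lemma}\label{lem:ol}
We have $\Jol=\min_S\max_tR(s(t),t)$, and $J^*\ge R(t,t)\ge r(t,t)$ for all $t$. If $S$ solves Problem~\ref{prob:det} and $\tilde X_t$ is any point of $[[X_t|Z_{1:t}]]$, then the predictor has cost at most $2\rho$.
\end{lemma}
\begin{proof}
Under a schedule, the estimator knows exactly $Z_{1:s(t)}$ at time $t$. Under any strategy, it knows at most $Z_{1:t}$. This gives the first two claims. The predictor's error lies in $2P_s$ at each $s\in S\cup\{0\}$ by \eqref{eq:diff}. By \eqref{eq:rec}, it lies in $2P_{s(t),t}$ at each time $t$.
\end{proof}

\section{Comparison with globally optimal strategies}\label{sec:main}

To bound $J^*$ from below, we show that a strategy that is too accurate can be made to transmit $K+1$ times. Throughout, the hidden dimension is at most $d$, and
\begin{equation}\label{eq:par}
m=K+1,\qquad N=d+1,\qquad M=\min\{N,\lceil\log_2m\rceil\},\qquad \ell=\log_2(2M)\ge1 .
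\end{equation}
The argument has four steps.

\medskip\noindent\textbf{Step 1: Critical intervals}

\begin{lemma}\label{lem:int}
Let $\kappa$ be $r$ or $R$, and let $v=\min_S\max_t\kappa(s(t),t)$. If $J^*<v$, there are times $0=t_0<t_1<\dots<t_m\le T$ with $\kappa(t_{i-1},t_i)\ge v$ for all $i$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:ol}, $\kappa(t,t)<v$ for all $t$. Let $t_i$ be the first $t>t_{i-1}$ with $\kappa(t_{i-1},t)\ge v$, for as long as one exists. If this produced at most $K$ times, they would form a schedule with value less than $v$.
\end{proof}

\noindent\textbf{Step 2: Forcing transmissions}

\begin{lemma}\label{lem:force}
Let $0=t_0<\dots<t_m\le T$. Let $F_1,\dots,F_m\subseteq\spn\mathcal N$ be nonempty sets such that $F_1+\dots+F_m\subseteq\mathcal N$ and $Z_{1:t_{i-1}}$ is constant on $F_i$. Then $J^*\ge\min_i\rad X_{t_i}(F_i)$.
\end{lemma}
\begin{proof}
Suppose an admissible strategy pair has smaller cost. Start with any $\nu=\nu_1+\dots+\nu_m$, $\nu_i\in F_i$, and treat $i=1,\dots,m$ in turn. Varying $\nu_i$ within $F_i$ does not change $Y_{1:t_{i-1}}$. If no choice caused a transmission in $(t_{i-1},t_i]$, then $\hat X_{t_i}$ would stay fixed while $X_{t_i}$ ranged over a translate of $X_{t_i}(F_i)$. This contradicts the assumed cost. So we can choose $\nu_i$ to cause such a transmission, without affecting earlier ones. The final noise sequence causes at least $K+1$ transmissions, a contradiction.
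\end{proof}

\noindent\textbf{Step 3: Superposing noise sequences}

Each critical interval comes with a noise sequence that is invisible before the interval and produces a large state at its end. Under partial observation these sequences may all use noise from the distant past, so their sum need not lie in $\mathcal N$. Dividing by $m$ repairs this at the price of a factor $K+1$. The next lemma reduces the price to $O(N\ell)$ by first adding corrections that the sensor cannot see. Define the subspaces
\[
\mathcal L_t=\{\nu\in\spn\mathcal N:\ Z_{1:t}(\nu)=0\text{ and }\nu\text{ vanishes after time }t\}.
\]

\begin{lemma}\label{lem:super}
Let $0=t_0<\dots<t_m\le T$. For $i=1,\dots,m$, let $\omega_i\in\mathcal N\setminus\mathcal L_{t_i}$ vanish after time $t_i$ and satisfy $Z_{1:t_{i-1}}(\omega_i)=0$. Put $\Gamma=642N\ell$. Then there are $\omega_i'\in\omega_i+\mathcal L_{t_i}$ such that
\[
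\sum_{i=1}^m\theta_i\omega_i'\in\Gamma\mathcal N\qquad\text{for all }\theta\in[-1,1]^m .
\]
\end{lemma}
\begin{proof}
See Appendices~\ref{app:orth} and \ref{app:super}.
\end{proof}

\noindent\textbf{Step 4: The largest loss from open loop scheduling}

Let $G(d,K)$ be the least constant such that $\Jol\le G(d,K)J^*$ for every instance of Problem~\ref{prob:main} with budget $K$ and hidden dimension at most $d$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ such that, for all $d\ge0$ and $K\ge1$, with $\ell$ as in \eqref{eq:par},
\[
\min\{d,K\}+1\le G(d,K)\le\min\{K+1,\ c_0(d+1)\ell\}.
\]
In particular, $G(d,K)=K+1$ for $K\le d$, and
\[
d+1\le\sup_KG(d,K)\le c_0(d+1)\log_2(2d+2).
\]
Moreover, the schedule and predictor of Lemma~\ref{lem:ol} have cost at most $c_0(d+1)\ell J^*$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}. The proof gives $c_0=2570$, which we have not tried to optimize.
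\end{proof}

\subsection{Exact optimality}

Open loop scheduling loses nothing if the noise can drive the state to any predicted value while keeping the sensor as uncertain as possible.

\begin{theorem}\label{thm:exact}
Suppose that for every $t\in\mathcal T$,
\begin{enumerate}
\item[(a)] $P_{t-1,t}=P_t+D_t$ for some set $D_t$, and
\item[(b)] $[[X_t|Z_{1:t}]]\subseteq\tilde X_t+P_t$ for some function $\tilde X_t$ of $Z_{1:t}$.
\end{enumerate}
Then $J^*=\Jol=\rho$, and a solution of Problem~\ref{prob:det} together with the predictor \eqref{eq:pred} is globally optimal. Both conditions hold in each of the following cases:
\begin{enumerate}
\item the hidden dimension is zero, for example when $Z_t=X_t$;
\item $n=1$;
\item $C_t=\Id$, $A_t=\lambda_tO_t$ with $\lambda_t$ scalar and $O_t$ orthogonal, and $\mathcal W_t,\mathcal V_t$ are Euclidean balls of radii $a_t,b_t\ge0$.
\end{enumerate}
\end{theorem}
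\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\begin{remark}
Take case 3) with $b_t=0$, constant $\lambda_t=\lambda$ and $O_t=O$, and the Euclidean norm. Then $\tilde X_t=X_t$ and $r(s,t)=\sum_{j=s+1}^t|\lambda|^{t-j}a_j$. This recovers the main theorem of \cite{gagrani}.
\end{remark}

\subsection{Time-invariant sources}

The example behind the lower bound in Theorem~\ref{thm:main} has constant matrices and time-varying noise sets. A loss linear in $d$ also occurs when nothing varies with time.

\begin{lemma}\label{lem:lti}
Let $1\le d\le K$ and $0<\delta<1$. There is an instance with hidden dimension $d$, Euclidean error norm and constant $A_t,C_t,\mathcal W_t,\mathcal V_t$ for which $\Jol\ge1$ and $J^*\le1/d+d\delta$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\section{Conclusion}\label{sec:concl}

For linear sources with compact convex symmetric noise bounds at each time, the worst-case benefit of data-dependent scheduling is governed by the dimension $d$ of the sensor's own uncertainty. There is no benefit when $d=0$. In general the largest benefit is $\min\{d,K\}+1$, exactly when $K\le d$ and up to a factor $O(\log(d+2))$ otherwise. We do not know whether this factor can be removed.

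\appendices

\section{Two estimates for causal orthonormal systems}\label{app:orth}

We work in the real space $L_2[0,1]$, and $\|\cdot\|_p$ is the $L_p$ norm. For $a\in\mathbb R$, let $\Pi_a$ be multiplication by the indicator of $\{x\le a\}$, and let $\Lambda_a$ be multiplication by $(a-x)_+$. Then $\Lambda_a=\Lambda_a\Pi_a$, and $\Lambda_b-\Lambda_a$ has operator norm at most $|b-a|$. The standard matrix inequalities used below can be found in \cite{bhatia}.

\begin{lemma}\label{lem:orth}
Let $m\ge2$ and $0<\tau_1<\dots<\tau_m\le1$. Let $q_1,\dots,q_m$ be orthonormal, with $q_i=\Pi_{\tau_i}q_i$. Suppose that
\[
\mathcal E_a:=\spn\{\Pi_aq_k:\tau_k\ge a\}
\]
has dimension at most $N$ for every $a$. Put $\mathcal E_i'=\spn\{\Pi_{\tau_i}q_k:k>i\}$ and
\[
\alpha_i=\min\{\|u\|_1:u\in q_i+\spn\{q_k:k<i\}\},\qquad
\beta_i=\min\{\|u\|_1:u\in q_i+\mathcal E_i'\}.
\]
Then, with $M$ and $\ell$ as in \eqref{eq:par},
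\[
\sum_i\beta_i^2\le\frac{\pi^2}{2}N,\qquad \sum_i\alpha_i^2\le48^2N\ell^2 .
\]
Consequently, $\sum_i\alpha_i\beta_i\le107N\ell$.
\end{lemma}

The last claim follows from the other two by Cauchy--Schwarz. Both proofs use the following form of Carlson's inequality. If $u=\Pi_au$ and $\lambda>0$, then Cauchy--Schwarz with the weight $1+(a-x)^2/\lambda^2$ gives
\begin{equation}\label{eq:carlson}
\|u\|_1^2\le\frac{\pi\lambda}{2}\big(\|u\|_2^2+\lambda^{-2}\|\Lambda_au\|_2^2\big).
\end{equation}

\subsection*{The bound on $\sum\beta_i^2$}

Let $\Psi_i$ and $\Psi_i'$ be the nuclear norms (sums of singular values) of $\Lambda_{\tau_i}$ restricted to $\mathcal E_{\tau_i}$ and to $\mathcal E_i'$, respectively. The contraction $\Pi_{\tau_i}$ maps $\mathcal E_{\tau_{i+1}}$ into $\mathcal E_i'$, and
\[
\Lambda_{\tau_{i+1}}=\Lambda_{\tau_i}\Pi_{\tau_i}+(\Lambda_{\tau_{i+1}}-\Lambda_{\tau_i}).
\]
Hence $\Psi_{i+1}\le\Psi_i'+N(\tau_{i+1}-\tau_i)$. Since $\Psi_1\le N\tau_1$, we obtain
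\begin{equation}\label{eq:psi}
\sum_i(\Psi_i-\Psi_i')\le N .
\end{equation}

Fix $i$ and consider the quadratic form $\|u\|_2^2+\lambda^{-2}\|\Lambda_{\tau_i}u\|_2^2$. In an $L_2$-orthonormal basis of a subspace, its Gram determinant is $\prod_j(1+\sigma_j^2/\lambda^2)$, where $\sigma_j$ are the singular values of $\Lambda_{\tau_i}$ on that subspace. The space $\mathcal E_{\tau_i}$ is the orthogonal sum of $\mathbb Rq_i$ and $\mathcal E_i'$. The ratio of the determinants for $\mathcal E_{\tau_i}$ and $\mathcal E_i'$ is therefore the Schur complement
\[
\delta_i(\lambda)=\min_{u\in q_i+\mathcal E_i'}\big(\|u\|_2^2+\lambda^{-2}\|\Lambda_{\tau_i}u\|_2^2\big)
\ge\max\Big\{1,\frac{2\beta_i^2}{\pi\lambda}\Big\},
\]
where we used orthogonality and \eqref{eq:carlson}. Since $\int_0^\infty\ln(1+\sigma^2/\lambda^2)\,d\lambda=\pi\sigma$,
\[
\pi(\Psi_i-\Psi_i')=\int_0^\infty\ln\delta_i(\lambda)\,d\lambda
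\ge\int_0^{2\beta_i^2/\pi}\ln\frac{2\beta_i^2}{\pi\lambda}\,d\lambda=\frac{2\beta_i^2}{\pi}.
\]
Together with \eqref{eq:psi}, this proves the bound.

\subsection*{The bound on $\sum\alpha_i^2$}

Let $H_a$ be the positive semidefinite operator on $\mathcal E_a$ with $\|H_au\|_2=\|\Lambda_au\|_2$ for all $u\in\mathcal E_a$. List its eigenvalues as $1\ge\xi_1(a)\ge\dots\ge\xi_N(a)\ge0$, padding with zeros. They vanish for $a\notin(0,1]$. They are measurable in $a$, because between consecutive $\tau_i$ they are Borel functions of Gram matrices that depend continuously on $a$. When $\Pi_au\in\mathcal E_a$, write $h_a(u)=\langle\Pi_au,H_a\Pi_au\rangle$.

\medskip\noindent\emph{1) A quadratic bound on the $L_1$ norm.}
If $\lambda\ge1/m$ and $u\in\spn\{q_i:a<\tau_i\le a+\lambda\}$, then
\begin{equation}\label{eq:quad}
\|u\|_1^2\le14\big(\lambda\|u\|_2^2+Mh_a(u)\big).
\end{equation}
Indeed, $\|u-\Pi_au\|_1\le\sqrt\lambda\|u\|_2$. Split $\Pi_au$ according to the spectrum of $H_a$. By \eqref{eq:carlson}, the component with eigenvalues at most $1/m$ has $L_1$ norm at most $\sqrt{\pi\lambda}\|u\|_2$. The other eigenvalues occupy at most $M$ of the intervals $(2^{-k},2^{1-k}]$. By \eqref{eq:carlson} again, the corresponding components $u_k$ satisfy
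\[
\|u_k\|_1^2\le\pi2^{1-k}\|u_k\|_2^2\le2\pi h_a(u_k).
\]
Thus $\|u\|_1\le(1+\sqrt\pi)\sqrt\lambda\|u\|_2+\sqrt{2\pi Mh_a(u)}$. As $(1+\sqrt\pi)^2+2\pi<14$, this gives \eqref{eq:quad}.

\medskip\noindent\emph{2) A potential.}
For $\mathcal S\subseteq\{i:\tau_i\ge a\}$ define
\[
F(\mathcal S,a,\lambda)=\ln\det\Big(\Id+\frac M\lambda\sum_{i\in\mathcal S}y_iy_i^*\Big),\qquad y_i=H_a^{1/2}\Pi_aq_i .
\]
Equivalently, $F$ is the logarithm of the Gram determinant of $(q_i)_{i\in\mathcal S}$ for the form $\|u\|_2^2+(M/\lambda)h_a(u)$. By orthonormality, $\sum_iy_iy_i^*\preceq H_a\preceq\Id$, so
\begin{equation}\label{eq:top}
F(\mathcal S,a,1)\le N\ln(1+M)\le N\ell\ln2 .
\end{equation}

\medskip\noindent\emph{3) Moving the point $a$.}
For $\eta>0$ put
\[
L_\eta(a)=\sum_j\ln\Big(1+\frac{M\xi_j(a)}{\eta}\Big),\qquad
\varphi(x)=\ln\frac{1+Mx}{1+M(x-1)_+},
\]
\[
e(b,\eta)=L_\eta(b-\eta)-L_\eta(b)+2\sum_j\varphi(\xi_j(b)/\eta).
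\]
We claim that for every $\mathcal S\subseteq\{i:\tau_i\ge b\}$,
\begin{equation}\label{eq:move}
F(\mathcal S,b,\eta)-F(\mathcal S,b-\eta,\eta)\le e(b,\eta).
\end{equation}

Set $a=b-\eta$ and $\mu=\eta/M$. Let $\Pi:\mathcal E_b\to\mathcal E_a$ be the restriction of $\Pi_a$, and let $B=\Pi^*H_a\Pi$. Since $\Pi$ is a contraction and $\|\Lambda_au\|_2\le\|\Lambda_bu\|_2$, we have $B^2\preceq\Pi^*H_a^2\Pi\preceq H_b^2$. The square root is operator monotone, so $B\preceq H_b$.

Define the contraction $Q:\mathbb R^{\mathcal S}\to\mathcal E_b$ by $Qc=\sum_ic_i\Pi_bq_i$. Put $B_\theta=B+\theta(H_b-B)$ for $0\le\theta\le1$. From $\mu\Id+Q^*B_\theta Q\succeq Q^*(\mu\Id+B_\theta)Q$ we see that
\[
(\mu\Id+B_\theta)^{1/2}Q(\mu\Id+Q^*B_\theta Q)^{-1/2}
\]
is a contraction. So is its adjoint, which means that $Q(\mu\Id+Q^*B_\theta Q)^{-1}Q^*\preceq(\mu\Id+B_\theta)^{-1}$. The left side of \eqref{eq:move} therefore equals
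\begin{align}
\int_0^1\tr\big[(H_b-B)Q(\mu\Id+Q^*B_\theta Q)^{-1}Q^*\big]d\theta
&\le\int_0^1\tr\big[(H_b-B)(\mu\Id+B_\theta)^{-1}\big]d\theta\notag\\
&=L_\eta(b)-\ln\det(\Id+B/\mu).\label{eq:move1}
\end{align}

The singular values $\sigma_j$ of $H_a\Pi$ are those of $\Lambda_a$ on $\mathcal E_b$. Hence $\sigma_j\ge(\xi_j(b)-\eta)_+$. By polar decomposition, there is a contraction $O:\mathcal E_b\to\mathcal E_a$ such that $O^*H_a\Pi$ has eigenvalues $\sigma_j$. The Cauchy--Binet formula and Cauchy--Schwarz give
\[
\det(\Id+Y_1^*Y_2)^2\le\det(\Id+Y_1^*Y_1)\det(\Id+Y_2^*Y_2).
\]
Taking $Y_1=(H_a/\mu)^{1/2}O$ and $Y_2=(H_a/\mu)^{1/2}\Pi$, we get
\[
2\sum_j\ln\Big(1+\frac{(\xi_j(b)-\eta)_+}{\mu}\Big)\le L_\eta(a)+\ln\det(\Id+B/\mu).
\]
The left side is $2L_\eta(b)-2\sum_j\varphi(\xi_j(b)/\eta)$. Substituting in \eqref{eq:move1} proves \eqref{eq:move}.

These errors are summable over scales. We have $0\le\varphi\le\ln(1+M)\le\ell\ln2$. Also $\varphi(x)\le Mx$ for $x\le1/M$, and $\varphi(x)\le2/x$ for $x\ge2$. A geometric sequence of ratio $2$ has at most $\ell+1$ terms in $(1/M,2)$. Thus
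\[
\sum_{k\in\mathbb Z}\varphi(2^kx)\le4+(\ell+1)\ell\ln2\qquad(x\ge0).
\]
The function $L_\eta$ is bounded and compactly supported, so its two terms in $e$ cancel on integration over $b$. It follows that each integral $\int_{\mathbb R}e(b,\eta)\,db$ is nonnegative, and
\begin{equation}\label{eq:err}
\frac12\sum_{k\in\mathbb Z}\int_{\mathbb R}e(b,2^k)\,db\le N\big(4+(\ell+1)\ell\ln2\big).
\end{equation}

\medskip\noindent\emph{4) Summation over a dyadic grid.}
The indices with $\alpha_i^2<56/m$ contribute at most $56$ to $\sum\alpha_i^2$. From now on we consider only the other indices. For each, choose an integer power of two $\lambda_i$ with
\[
28\lambda_i\le\alpha_i^2<56\lambda_i .
\]
Since $\alpha_i\le\|q_i\|_1\le1$, we have $1/m<\lambda_i\le1$.

Let $x_0$ be uniformly distributed on $[0,1]$, and consider the grid of intervals $x_0+2^{-k}(j,j+1]$, where $k\ge0$ and $j\in\mathbb Z$. For a grid interval $I=(a,a+\lambda]$, let $b_I$ be its midpoint and $I_-,I_+$ its left and right halves. Set
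\[
\mathcal S_I=\{i:\tau_i\in I,\ \lambda_i\le\lambda\},\qquad
\mathcal R_I=\{i:\tau_i\in I_+,\ \lambda_i=\lambda\},\qquad
\Phi_I=F(\mathcal S_I,a,\lambda).
\]
Suppose $\lambda>1/m$. The sets $\mathcal S_{I_-},\mathcal R_I,\mathcal S_{I_+}$ are disjoint subsets of $\mathcal S_I$. Monotonicity and concavity of $\ln\det$ give
\[
\Phi_I\ge\tfrac12F(\mathcal S_{I_-}\cup\mathcal R_I,a,\lambda/2)+\tfrac12F(\mathcal S_{I_+},a,\lambda/2).
\]
In the first term, add the indices of $\mathcal R_I$ to $\mathcal S_{I_-}$ in increasing order. When $i$ is added, all indices already present are smaller than $i$. The Gram determinant is multiplied by the minimum of $\|u\|_2^2+(2M/\lambda)h_a(u)$ over $u$ in $q_i$ plus the span of the functions already present. By \eqref{eq:quad}, this minimum is at least $\alpha_i^2/(14\lambda)\ge2$. Hence
\[
F(\mathcal S_{I_-}\cup\mathcal R_I,a,\lambda/2)\ge\Phi_{I_-}+|\mathcal R_I|\ln2 .
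\]
For the second term, \eqref{eq:move} gives $F(\mathcal S_{I_+},a,\lambda/2)\ge\Phi_{I_+}-e(b_I,\lambda/2)$. Multiplying by $|I|=\lambda$, we obtain
\[
\frac{\ln2}{2}|I|\,|\mathcal R_I|\le|I|\Phi_I-|I_-|\Phi_{I_-}-|I_+|\Phi_{I_+}+\frac{|I|}{2}\,e(b_I,|I|/2).
\]

Sum this over all grid intervals with $1/m<|I|\le1$. Only finitely many terms are nonzero. The terms in $\Phi$ telescope to $\sum_{|I|=1}\Phi_I$. At most two unit intervals meet $(0,1]$, so this is at most $2N\ell\ln2$ by \eqref{eq:top}.

Now average over $x_0$. Each $\tau_i$ lies in the right half of its grid interval of length $\lambda_i$ with probability $1/2$. For each length $\lambda$, the mean of $\sum_{|I|=\lambda}\lambda\,e(b_I,\lambda/2)$ is $\int_{\mathbb R}e(b,\lambda/2)\,db$. By \eqref{eq:err},
\[
\frac{\ln2}{4}\sum_i\lambda_i\le2N\ell\ln2+N\big(4+(\ell+1)\ell\ln2\big).
\]
As $\ell\ge1$, this yields $\sum_i\lambda_i\le40N\ell^2$. Including the discarded indices,
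\[
\sum_{i=1}^m\alpha_i^2\le56+56\cdot40N\ell^2\le48^2N\ell^2 .
\]
This completes the proof of Lemma~\ref{lem:orth}.\qed

\section{Proof of Lemma~\ref{lem:super}}\label{app:super}

Let $|\cdot|$ be the norm on $\spn\mathcal N$ with unit ball $\mathcal N$. It is the maximum over $t$ of a norm of the noise at time $t$. By compactness, we can choose for each $t$ a finite nonempty family of linear functionals of the noise at time $t$ such that the disjoint union $\mathcal F$ of these families satisfies
\begin{equation}\label{eq:norming}
\tfrac12|\nu|\le\max_{\phi\in\mathcal F}|\phi(\nu)|\le|\nu| .
\end{equation}
Put $\Gamma_0=107N\ell$. We first show that for every strictly positive probability vector $p$ on $\mathcal F$ there are $\omega_i'\in\omega_i+\mathcal L_{t_i}$ with
\begin{equation}\label{eq:avg}
\sum_{\phi}p_\phi\sum_i|\phi(\omega_i')|\le\Gamma_0 .
\end{equation}

\medskip\noindent\emph{1) An orthonormal system.}
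Divide $[0,1]$ into consecutive intervals of lengths $p_\phi$, ordered by the times of the functionals. Identify $\nu$ with the step function equal to $\phi(\nu)$ on the interval of $\phi$. This map is linear and injective. Let $\tau_i$ be the right end of the last interval belonging to time $t_i$. Then $\Pi_{\tau_i}$ sets the noise after time $t_i$ to zero, and $\|\omega_i\|_\infty\le1$.

Write the component of $\omega_i$ orthogonal to $\mathcal L_{t_i}$ as $\gamma_iq_i$, with $\gamma_i>0$ and $\|q_i\|_2=1$. Then $q_i=\Pi_{\tau_i}q_i$ and $Z_{1:t_{i-1}}(q_i)=0$. For $k>i$, causality shows that $\Pi_{\tau_i}q_k$ and $\Pi_{\tau_i}\omega_k$ belong to $\mathcal L_{t_i}$. In the notation of Lemma~\ref{lem:orth}, it follows that
\begin{equation}\label{eq:perp}
\mathcal E_i'\subseteq\mathcal L_{t_i},\qquad\langle q_i,q_k\rangle=\langle q_i,\omega_k\rangle=0\quad(k>i).
\end{equation}

\medskip\noindent\emph{2) The dimension bound.}
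The linear map $X_{t_i}$ sends $\mathcal L_{t_i}$ into $\spn P_{t_i}$. We claim that it is injective on $\mathcal E_i'$. Let $u=\sum_{k>i}c_k\Pi_{\tau_i}q_k$ satisfy $X_{t_i}(u)=0$. This sequence has no noise after time $t_i$, so all later states and measurements vanish. Thus $u\in\mathcal L_{t_k}$, and hence $u\perp q_k$, for every $k>i$. Therefore $\|u\|_2^2=\sum_{k>i}c_k\langle u,q_k\rangle=0$.

We conclude that $\dim\mathcal E_i'\le d$ and $\dim\mathcal E_{\tau_i}\le N$. Every nonzero $\mathcal E_a$ equals $\Pi_a\mathcal E_{\tau_i}$ for the least $i$ with $\tau_i\ge a$. So Lemma~\ref{lem:orth} applies.

\medskip\noindent\emph{3) The corrections.}
By \eqref{eq:perp}, every $u\in q_i+\spn\{q_k:k<i\}$ satisfies $\gamma_i=\langle\omega_i,u\rangle\le\|u\|_1$. Thus $\gamma_i\le\alpha_i$. Choose $u_i\in q_i+\mathcal E_i'$ with $\|u_i\|_1=\beta_i$, and set $\omega_i'=\gamma_iu_i$. Then $\omega_i'\in\omega_i+\mathcal L_{t_i}$ and
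\[
\sum_i\|\omega_i'\|_1\le\sum_i\alpha_i\beta_i\le\Gamma_0 ,
\]
which is \eqref{eq:avg}.

\medskip\noindent\emph{4) From averages to the maximum.}
For an arbitrary probability vector $p$, apply \eqref{eq:avg} to the mean of $p$ and the uniform vector. This gives \eqref{eq:avg} for $p$, with $2\Gamma_0$ on the right. Consider the convex set
\[
\mathcal C=\Big\{y\in\mathbb R^{\mathcal F}:\text{ for some }(\omega_i')\in\prod_i(\omega_i+\mathcal L_{t_i}),\ \ y_\phi\ge\sum_i|\phi(\omega_i')|\text{ for all }\phi\Big\}.
\]
If $\mathcal C$ missed the open convex set $\{y:\max_\phi y_\phi<3\Gamma_0\}$, a separating hyperplane would give a probability vector $p$ with $p\cdot y\ge3\Gamma_0$ on $\mathcal C$. We have just shown that this is impossible. Hence some choice of the $\omega_i'$ has $\sum_i|\phi(\omega_i')|\le3\Gamma_0$ for every $\phi$. By \eqref{eq:norming}, $|\sum_i\theta_i\omega_i'|\le6\Gamma_0=\Gamma$ for all $\theta\in[-1,1]^m$.\qed

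\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection*{The bound $K+1$}

We may assume $J^*<\Jol$. Apply Lemma~\ref{lem:int} with $\kappa=R$, and fix $\varepsilon>0$. For each $i$ there is a set $F_i'\subseteq\mathcal N$ on which $Z_{1:t_{i-1}}$ is constant and for which $\rad X_{t_i}(F_i')\ge\Jol-\varepsilon$. By convexity of $\mathcal N$, the sets $F_i=F_i'/m$ satisfy the hypotheses of Lemma~\ref{lem:force}. Thus $J^*\ge(\Jol-\varepsilon)/(K+1)$. Let $\varepsilon\to0$.

\subsection*{The dimension bound}

We show that $\rho\le(2\Gamma+1)J^*$, and may assume $J^*<\rho$. Apply Lemma~\ref{lem:int} with $\kappa=r$. By compactness there are $\omega_i\in\mathcal N$ with $Z_{1:t_{i-1}}(\omega_i)=0$ and $\|X_{t_i}(\omega_i)\|\ge\rho$. Set their entries after time $t_i$ to zero. Since $r(t_i,t_i)\le J^*<\rho$, we have $\omega_i\notin\mathcal L_{t_i}$.

Take $\omega_i'$ from Lemma~\ref{lem:super}. The difference $\omega_i'-\omega_i$ lies in $(\Gamma+1)\mathcal N$ and gives zero measurements up to time $t_i$. Therefore
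\[
\|X_{t_i}(\omega_i')\|\ge\rho-(\Gamma+1)r(t_i,t_i)\ge\rho-(\Gamma+1)J^* .
\]
Lemma~\ref{lem:force} with $F_i=\{\pm\omega_i'/\Gamma\}$ gives $\Gamma J^*\ge\rho-(\Gamma+1)J^*$, as required. The open loop strategy of Lemma~\ref{lem:ol} thus has cost at most
\[
2\rho\le(4\Gamma+2)J^*\le2570N\ell J^* .
\]

\subsection*{The lower bound}

Let $n=\min\{d,K\}+1$, $T=K+1$ and $0<\delta<1$. Use the Euclidean norm and the standard basis $e_1,\dots,e_n$. Let $A_t=A$, where $Ae_1=0$ and $Ae_{j+1}=\delta^{-1}e_j$. Let $Z_t$ be the first coordinate of $X_t$, measured without noise. The hidden dimension is at most $n-1\le d$. Set
\[
\mathcal W_1=\Big\{\sum_{j=1}^ny_j\delta^{j-1}e_j:\sum_j|y_j|\le1\Big\},\qquad
\mathcal W_t=\{0\}\quad(2\le t\le n),\qquad
\mathcal W_t=[-1,1]e_1\quad(t>n).
\]
Then $Z_t=y_t$ for $t\le n$, and $\|X_t-Z_te_1\|\le\delta$ for all $t$. Each $Z_t$ can equal $\pm1$ while all earlier measurements vanish, so $r(t-1,t)\ge1$. Every schedule omits some time, and hence $\Jol\ge1$.

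Now let the sensor transmit at $t\le n$ only if $|Z_t|>1/n$, and at every $t>n$. It uses at most $(n-1)+(T-n)=K$ transmissions. Use the estimate $Z_te_1$ at a transmission time and $0$ otherwise. The cost is at most $1/n+\delta$. Letting $\delta\to0$ gives $G(d,K)\ge n$.\qed

\section{Proofs of Theorem~\ref{thm:exact} and Lemma~\ref{lem:lti}}\label{app:exact}

\subsection*{Proof of Theorem~\ref{thm:exact}}

By (b) and \eqref{eq:rec}, the predictor's error at time $t$ lies in $P_{s(t),t}$. Its cost is thus at most $\rho$. Suppose that some admissible strategy pair has cost less than $\rho$, and take $t_0,\dots,t_m$ from Lemma~\ref{lem:int} with $\kappa=r$.

For any choice of $\zeta_t\in D_t$, define $c_0=0$, $c_t=A_tc_{t-1}+\zeta_t$ and $z_t=C_tc_t$. By (a),
\[
c_t+P_t\subseteq A_t(c_{t-1}+P_{t-1})+\mathcal W_t .
\]
Moreover, $z_t-C_tx\in\mathcal V_t$ for every $x\in c_t+P_t$. By induction, these measurements are feasible and $c_t+P_t\subseteq[[X_t|z_{1:t}]]$.

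Fix $\zeta_{1:s}$. For $t\ge s$, let $B_t$ be the union of $c_t+P_t$ over all choices of $\zeta_{s+1},\dots,\zeta_t$. Then $B_s=c_s+P_s$, and (a) gives $B_t=A_tB_{t-1}+\mathcal W_t$. So $B_t$ is a translate of $P_{s,t}$.

Take $s=t_{i-1}$ and $t=t_i$. If no continuation caused a transmission in $(s,t]$, one estimate would have to serve all of $B_t$, whose radius is at least $\rho$. Some continuation must therefore cause a transmission. Choosing these continuations for $i=1,\dots,m$ in turn violates the budget. Hence $J^*=\rho$.

It remains to check the three cases. In case 1), $P_t=\{0\}$, so (a) is immediate and (b) follows from \eqref{eq:diff}. In case 2), $P_t\subseteq P_{t-1,t}$ are symmetric intervals, which gives (a). By \eqref{eq:diff}, no conditional range is longer than $P_t$, which gives (b).

In case 3), by \eqref{eq:rec}, $P_{t-1,t}$ and $P_t$ are concentric balls of radii $|\lambda_t|p_{t-1}+a_t$ and
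\[
p_t=\min\{|\lambda_t|p_{t-1}+a_t,\ b_t\},\qquad p_0=0 .
\]
This gives (a). By induction, starting from $\tilde X_0=0$, the state $X_t$ is within Euclidean distance $|\lambda_t|p_{t-1}+a_t$ of $A_t\tilde X_{t-1}$ and within distance $b_t$ of $Z_t$. Taking $\tilde X_t$ to be the center of the smaller ball gives (b).\qed

\subsection*{Proof of Lemma~\ref{lem:lti}}

Use the standard basis $e_0,\dots,e_d$ of $\mathbb R^{d+1}$, and let $T=d+K+1$. Set $Ae_0=0$, $Ae_j=\delta^{-1}e_{j-1}$ for $j\ge1$, $C=\Id$, and
\[
\mathcal W=[-1,1]\delta^de_d,\qquad
\mathcal V=\Big\{\sum_{j=1}^dv_j\delta^je_j:\sum_j|v_j|\le1\Big\}.
\]
Write $W_t=w_t\delta^de_d$, with $w_t=0$ for $t\le0$. Then $X_t=\sum_{j=0}^dw_{t-d+j}\delta^je_j$. The $e_0$ coordinate is measured exactly. A single impulse $w_{t-d}=\pm1$ can be masked by the measurement noise until it reaches that coordinate at time $t$. So the hidden dimension is $d$, and $r(t-1,t)\ge1$ for each of the $K+1$ times $t>d$. Hence $\Jol\ge1$.

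The measurement $Z_{d+1}$, with its $j$th coordinate divided by $\delta^j$, predicts the $e_0$ coordinate at the times $d+1+j$ for $j=1,\dots,d$. The absolute errors of these predictions sum to at most $1$, so at least one is at most $1/d$. The sensor sees each error when its time arrives.

Let the sensor transmit at every $t>d$, except at the first of these $d$ times with prediction error at most $1/d$. This uses $K$ transmissions. The $e_0$ coordinate is zero for $t\le d$, and afterwards the estimator knows it to within $1/d$. Estimating the other coordinates by zero adds at most $d\delta$ to the error.\qed

\end{document}
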